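# The Attainable Error Curves of Bayesian Chain-of-Thought Prompting

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Zhang, Chen and Yang (2024) model a perfectly pretrained language model as Bayesian model averaging over latent tasks. They prove that Chain-of-Thought (CoT) prompts are at least as good as answer-only prompts on average over the prior, and observe that this can fail on individual tasks. We determine what holds in its place, for finite models and expected Kullback–Leibler error.

Suppose that all tasks share one input distribution. If the target task is identified by its answers, then at every prompt length, the total error that CoT has yet to make is at most the total error that answer-only prompting has yet to make. When other tasks share the target's answer distribution, we find the sharp correction. With two normalizations, these inequalities describe exactly the closure of the set of attainable pairs of learning curves. We also describe the attainable errors of all truncated rationales at once, over any finite range of lengths, and over all lengths for identified targets. The matching examples come from secret sharing and use large alphabets.

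Finally, with no assumption on the inputs, the tasks on which CoT loses $t$ nats in total over a fixed finite set of prompt lengths have prior mass at most $e^{-t}$. This bound is also sharp.

## 1 Introduction

A language model can be adapted to a task by placing solved examples in its prompt. In vanilla In-Context Learning (ICL), each example shows an input and an answer. In CoT prompting (Wei et al., 2022), it also shows the intermediate steps.

Hu et al. (2024) compare these methods in a latent variable model, where perfect pretraining turns prompting into Bayesian model averaging (BMA). They prove that revealing more steps never increases the error *averaged over the prior*. A user, however, has one task, and there the comparison can reverse. In their CityEquation experiment, true but irrelevant steps lower the accuracy from 59.5% to 2.5%. Their theory permits reversals but does not say which ones can occur. This leaves three questions.

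- **(a)** Which relations between the learning curves of CoT and ICL hold on a fixed task?
- **(b)** How can the error on a fixed task depend on which steps are shown?
- **(c)** On how many tasks can CoT lose, and by how much?

We answer each question with a family of inequalities and a construction that approximates every solution of those inequalities. No further inequality can therefore be added in the same parameters.

For Question (a), let $a_n$ and $c_n$ be the errors of ICL and CoT with $n$ demonstrations. Let $r$ be the prior mass of all tasks with the target's answer distribution, divided by the mass of the target. When tasks share an input distribution, Theorem 4.1 gives

$$
\sum_{k\ge n}c_k\ \le\ \log\Big(1+r\Big(\exp\Big(\sum_{k\ge n}a_k\Big)-1\Big)\Big)\qquad\text{for every }n .
$$

For $r=1$, the right side is $\sum_{k\ge n}a_k$. Rationales can then remove errors or move them to shorter prompts, and they can do nothing else.

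For Question (b), let a prompt grow by gaining demonstrations and revealing steps. Charge each new demonstration the resulting error, and each revealed step the increase in error that it causes. Theorem 4.2 shows that a finite table of errors can be approximated on a task of prior mass $p$ exactly when the initial error plus these charges never exceeds $\log(1/p)$.

For Question (c), Theorem 5.1 shows that the excess error $\Delta$ of CoT satisfies $\mathbb E_\pi e^{\Delta}\le1$, and that this is the only constraint on its distribution across tasks. The comparison $\mathbb E_\pi\Delta\le 0$ of Hu et al. follows by Jensen's inequality.

**Notation.** We write $[n]=\{1,\dots,n\}$, $[0]=\emptyset$ and $u_+=\max\{u,0\}$. Logarithms are natural. The squared Hellinger distance is $d_{\rm H}^2(P,Q)=1-\sum_z\sqrt{P(z)Q(z)}$.

## 2 Related Works

**Theory of CoT.** The Bayesian account of ICL is due to Xie et al. (2022). The closest work to ours is Hu et al. (2024, Section 5.3 and Appendix E), whose model, equivalence classes and truncated prompts we use. Jiao et al. (2026) analyze CoT through a posterior over composed tasks. Wang, Dong and Lei (2026) compare CoT with direct inference for a counting rule on Markov chains. Zhang et al. (2026) give tight bounds on the accumulation of errors along a generated chain. Altabaa et al. (2025) and Hanneke et al. (2026) study the sample complexity of training on rationales. To our knowledge, the set of error curves attainable by the Bayesian predictor has not been described before.

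**Bayesian prediction under a fixed truth.** The cumulative bound $\log(1/p)$ is classical (Solomonoff, 1978; see also Clarke and Barron, 1990). So is the fact that observations increase the expected log posterior of the truth (see Francetich and Kreps, 2014). Our upper bounds start from these two facts. Grünwald and Kotłowski (2011) ask when cumulative bounds yield bounds at a single sample size, and Loog and Viering (2022) survey non-monotone learning curves. Grünwald and Halpern (2004) give examples where a Bayesian does better by ignoring information.

**Prescribing errors.** Cover and Van Campenhout (1977) show that monotonicity is the only restriction on how Bayes errors order feature subsets. Chen et al. (2021) prescribe the rises and falls of a regression risk as features are added. Our construction uses polynomial secret sharing (Shamir, 1979), with a separate additive sharing for each qualified set (Benaloh and Leichter, 1988). Farràs et al. (2017) realize arbitrary monotone information profiles by secret sharing. Here the shares must be conditionally i.i.d. examples, and we must control whether a threshold is crossed by a reasoning step or by the next answer.

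## 3 Background

**The latent variable model.** Fix $H\ge2$. A *model* consists of a finite task set $\Theta$, a positive prior $\pi$, and for each task a law $P_\theta$ of $(X,Z_1,\dots,Z_H)$ on a finite alphabet. Here $X$ is the input, $Y=Z_H$ is the answer, and the other coordinates are reasoning steps. Examples are i.i.d. given $\theta$. We write $P$ for their law when $\theta\sim\pi$.

**Prompts and errors.** A *format* is a pair $(J,n)$ with $J\subseteq[H-1]$ and $n\ge0$. Its prompt contains $n$ examples, each showing its input, its answer and the steps in $J$, followed by a query $X_{n+1}$. Thus $J=\emptyset$ is ICL and $J=[H-1]$ is CoT. As in the comparison of Hu et al., pretraining is perfect and the prediction is the posterior predictive. The error on task $\theta$ is

$$
R_\theta(J,n)=\mathbb E_\theta\,\mathrm{KL}\big(P_\theta(Y_{n+1}=\cdot\mid X_{n+1}),\ P(Y_{n+1}=\cdot\mid \text{prompt})\big).
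$$

A *table* is a nonnegative array indexed by formats whose value at $(J,0)$ does not depend on $J$. Each $R_\theta$ is a table.

**Targets.** An *instance* is a model with a target task $\theta^*$. Its table is $R=R_{\theta^*}$, and $p=\pi(\theta^*)$. Several results use the following condition.

**Assumption 3.1 (Common inputs).** The law of $X$ is the same under all tasks.

Under this assumption, let $\Theta_{\rm eq}$ contain the tasks with the same law of $(X,Y)$ as $\theta^*$. Put

$$
\bar p=\pi(\Theta_{\rm eq}),\qquad r=\bar p/p .
$$

The target is *identified* if $r=1$.

An instance is *regular* if it has common inputs, every $P_\theta$ has full support, and $d_{\rm H}^2(P_{\theta^*},P_\theta)\ge1/2$ for all $\theta\notin\Theta_{\rm eq}$. Regular instances satisfy the separation and positivity assumptions of Hu et al.

## 4 Statistical Errors on a Fixed Task

This section answers Questions (a) and (b). The inequalities are proved in Appendix A and the converses in Appendix B.

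### 4.1 CoT versus ICL

Write $a_n=R(\emptyset,n)$, $c_n=R([H-1],n)$ and $\varphi_r(t)=\log(1+r(e^t-1))$.

**Theorem 4.1 (Attainable learning curves).** Let $0<p\le\bar p<1$. Every instance with common inputs and these masses satisfies

$$
c_0=a_0,\qquad \sum_{k\ge0}a_k=\log\frac1{\bar p},\qquad 
\sum_{k\ge n}c_k\le\varphi_r\Big(\sum_{k\ge n}a_k\Big)\quad(n\ge0). \tag{1}
$$

Conversely, every pair of nonnegative sequences satisfying (1) is an $\ell^1$ limit of the curves of regular instances with these masses.

For an identified target, (1) gives $\sum_n w_nc_n\le\sum_n w_na_n$ for all nonnegative nondecreasing weights. The average comparison of Hu et al. therefore has a counterpart on each such task. When $r>1$, rationales can also exclude tasks that reason differently but answer correctly. The function $\varphi_r(t)\le\min\{rt,\ t+\log r\}$ is the exact worst-case cost of this effect.

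At a single length, there is no such protection. Take $r=1$ and $1\le n<m$, set $c_n=a_m=\log(1/p)$, and set all other terms to zero. This pair satisfies (1). At length $n$, CoT spends the whole cumulative budget while ICL has no error. Since $n$ is arbitrary, no convergence rate can depend on prior mass and separation alone. The exponential bound of Hu et al. also depends on $|\Theta|$, which is large in our instances.

**Remark (Common inputs are needed).** Let $H=2$, and take two tasks with prior odds $\pi(\theta')/\pi(\theta^*)=w\to0$. Under $\theta^*$, let $X=0$, and let $Z_1\sim\mathrm{Ber}(w)$ and $Y\sim\mathrm{Ber}(1/2)$ be independent. Under $\theta'$, let $X\sim\mathrm{Ber}(1/2)$ and $Z_1=Y=1$. The ICL posterior odds are $w/2$ with probability $2^{-n}$ and zero otherwise, so $\sum_n a_n=O(w^2)$. With one CoT demonstration, the odds are $1/2$ with probability $w/2$, so $c_1=\Omega(w)$.

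### 4.2 All Truncated Prompts at Once

A *growth path* is a finite sequence of formats connected by the following moves.

| Move | Charge |
|---|---|
| Add a demonstration: $(J,n)\to(J,n+1)$ | $R(J,n+1)$ |
| Reveal a step: $(J,n)\to(J\cup\{j\},n)$ | $\big(R(J\cup\{j\},n)-R(J,n)\big)_+$ |

Let $\Gamma_R(J,n)$ be the supremum of the total charge over paths starting at $(J,n)$. If the table is given only for $n\le T$, paths must stay in that range.

**Theorem 4.2 (Attainable tables).** Let $0<p<1$.

(i) Fix $T\ge0$. For every instance with target mass $p$, the table restricted to $n\le T$ satisfies

$$
R(\emptyset,0)+\Gamma_R(\emptyset,0)\le\log(1/p). \tag{2}
$$

Conversely, every table on $n\le T$ satisfying (2) is a limit of tables of regular instances with an identified target of mass $p$.

(ii) With common inputs and an identified target of mass $p$, the full table satisfies

$$
\sum_{k\ge0}R(\emptyset,k)=\log(1/p),\qquad 
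\Gamma_R(\emptyset,n)=\sum_{k>n}R(\emptyset,k)\quad(n\ge0). \tag{3}
$$

Conversely, every table satisfying (3) is an $\ell^1$ limit of tables of regular instances of this kind.

Condition (3) says that, starting from any ICL prompt, continuing with ICL is the most expensive way to grow. Three consequences follow.

1. **Harm from successive steps is bounded independently of $H$.** Reveal the steps one at a time, in any order. The increases in error sum to at most $\log(1/p)$, even if decreases occur between them.
2. **Incomparable rationales can all fail together.** Fix $1\le n\le T$ and a family of nonempty step sets, none containing another. The table equal to $\log(1/p)$ on these sets at length $n$, and zero elsewhere, satisfies (2).
3. **Partial rationales can beat both extremes.** For $H\ge3$, set $R([H-1],1)=R(\emptyset,2)=\log(1/p)$ and all other entries to zero. This satisfies (3). CoT and ICL both have the largest possible total error, while every other truncation has none. So the comparison in Theorem 4.1 does not extend to two nonempty truncations.

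### 4.3 Tasks with Unique Binary Answers

In the converses above, the target emits nearly uniform symbols from a large alphabet. Reasoning tasks often have a unique answer. To first order in $\log(1/p)$, this restriction changes nothing for identified targets.

**Theorem 4.3.** Let a table $R^\circ$ satisfy (3) with $\log(1/p)$ replaced by $1$, and let $\varepsilon>0$. For all sufficiently small $p$, there is an instance with common inputs and an identified target of mass $p$ such that

$$
\big\|R/\log(1/p)-R^\circ\big\|_1\le\varepsilon ,
$$

and such that, under every task, each step and each answer is a single bit determined by the input.

The input alphabet is still large. Since (3) is homogeneous, the theorem shows that deterministic binary tasks have the same closure of normalized tables as general tasks.

### 4.4 Overview of the Construction

The wrong tasks output values of random polynomials. Up to the interpolation threshold, their mixture looks like the target's noise and causes no error. One more value refutes them. If that value is a reasoning step, they are removed at no cost. If it is the answer to the query, the predictor pays for their posterior mass. Secret sharing lets us choose, for all formats simultaneously, where each portion of the wrong mass is refuted.

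## 5 Statistical Errors across Tasks

For a finite set $S$ of prompt lengths, define the total excess error

$$
\Delta_S(\theta)=\sum_{n\in S}\big[R_\theta([H-1],n)-R_\theta(\emptyset,n)\big].
$$

**Theorem 5.1 (Attainable distributions of harm).** Every model satisfies

$$
\mathbb E_{\theta\sim\pi}\exp\Delta_S(\theta)\le1. \tag{4}
$$

Conversely, suppose that $S$ contains a positive length. Let $w_1,\dots,w_k>0$ sum to one, and let $d_1,\dots,d_k\in\mathbb R$ satisfy $\sum_iw_ie^{d_i}\le1$. For every $\varepsilon>0$, there is a model with common inputs and deterministic tasks, divided into groups of prior masses $w_i$, such that $|\Delta_S(\theta)-d_i|\le\varepsilon$ for every task in group $i$.

The proof is in Appendix C. By Markov's inequality, $\pi(\Delta_S\ge t)\le e^{-t}$, with no dependence on $H$, $|\Theta|$ or $|S|$. Taking two groups with $d_2$ very negative shows that this is sharp for every $t>0$. Thus CoT can be strictly worse on 99% of the prior mass, but it cannot lose one nat on more than a fraction $1/e$. The converse prescribes only the difference of the errors. Both errors are large in its construction.

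## 6 Conclusion

For finite models with perfect pretraining, we have found the exact limits of the comparison between CoT and ICL in three settings: two learning curves under common inputs, all truncations on one task, and the excess error across tasks. We have not determined the attainable curves for a fixed small alphabet at fixed $p$. The infinite tables over all truncations when $r>1$ also remain to be described.

## Appendix A. Proofs of the Inequalities in Section 4

In Appendices A and B, expectations are taken under the target.

### A.1 Two Potentials

Let $A(J,n)=\mathbb E[-\log\pi(\theta^*\mid\text{prompt})]$. Define $B(J,n)$ in the same way, conditioning also on $Y_{n+1}$.

**Lemma A.1.** In every instance, $A$ and $B$ take values in $[0,\log(1/p)]$ and are nonincreasing in $J$. Moreover,

$$
R=A-B,\qquad B(J,n)\ge A(J,n+1),\qquad \Gamma_R\le B .
$$

*Proof.* If an observation $O$ is part of an observation $O'$, Bayes' rule gives

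$$
\mathbb E\log\frac{\pi(\theta^*\mid O')}{\pi(\theta^*\mid O)}
=\mathbb E\,\mathrm{KL}\big(P_{\theta^*}(O'=\cdot\mid O),\,P(O'=\cdot\mid O)\big)\ge0 .
$$

This proves every assertion except the last.

For the last, it suffices to show that each move is charged at most the decrease of $B$. Adding a demonstration is charged

$$
A(J,n+1)-B(J,n+1)\le B(J,n)-B(J,n+1).
$$

For $J\subseteq J'$, the monotonicity of $A$ gives $R(J',n)-R(J,n)\le B(J,n)-B(J',n)$, and the right side is nonnegative. ∎

### A.2 Proof of (1)

A *view* is a set of cells of the form

$$
V(J,n,m)=([n]\times J)\cup([m]\times\{H\}),\qquad m\in\{n,n+1\}.
$$

Cell $(i,h)$ holds the coordinate $Z_{i,h}$ of example $i$. The views $I_m=[m]\times\{H\}$, for $m\ge0$, are *answer views*. The others have $J\ne\emptyset$ and $n\ge1$, and are *proper*.

Let $L_\theta(V)$ be the likelihood ratio of $\theta$ to $\theta^*$ for the cells in $V$, given the inputs. Set

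$$
\Lambda(V)=\sum_{\theta\notin\Theta_{\rm eq}}\frac{\pi(\theta)}pL_\theta(V),\qquad 
G(V)=\sum_{\theta\in\Theta_{\rm eq}}\frac{\pi(\theta)}pL_\theta(V).
$$

With common inputs, $A(J,n)$ and $B(J,n)$ are the values of

$$
\mathbb E\log\big(G(V)+\Lambda(V)\big) \tag{5}
$$

at $V(J,n,n)$ and $V(J,n,n+1)$, respectively. Also, $G(I_m)=r$.

**Step 1: Compute the remaining error of ICL.** For $\theta\notin\Theta_{\rm eq}$, let $\rho_\theta<1$ be the Hellinger affinity between its law of $(X,Y)$ and the target's. Since $\log(1+u)\le\sqrt u$ and the square root is subadditive,

$$
\mathbb E\log\big(1+\Lambda(I_m)/r\big)\le\sum_{\theta\notin\Theta_{\rm eq}}\sqrt{\pi(\theta)/\bar p}\ \rho_\theta^{\,m}\longrightarrow0 .
$$

The sum of the $a_k$ telescopes by (5), so

$$
\sum_{k\ge n}a_k=\mathbb E\log\big(1+\Lambda(I_n)/r\big). \tag{6}
$$

For $n=0$, this equals $\log(1/\bar p)$.

**Step 2: Remove the equivalent tasks.** Delete $\Theta_{\rm eq}\setminus\{\theta^*\}$ and renormalize the prior. Use tildes for this reduced instance. The original predictor is a convex combination of the reduced predictor and the target's answer law. By convexity of KL, $R\le\widetilde R$. Lemma A.1 gives, for every $J$,

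$$
\sum_{k\ge n}R(J,k)\le\widetilde A(J,n)\le\widetilde A(\emptyset,n)=\mathbb E\log\big(1+\Lambda(I_n)\big).
$$

**Step 3: Compare the two expressions.** We have $\log(1+u)=\varphi_r(\log(1+u/r))$. The derivative $\varphi_r'(t)=r/(r-(r-1)e^{-t})$ is nonincreasing, so $\varphi_r$ is concave. Jensen's inequality and (6) give the last condition in (1). The identity $c_0=a_0$ holds by definition. ∎

### A.3 Proof of (2) and (3)

Lemma A.1 gives $R(\emptyset,0)+\Gamma_R(\emptyset,0)\le A(\emptyset,0)\le\log(1/p)$, which is (2).

With common inputs and $r=1$, equation (6) gives the first part of (3), and also $B(\emptyset,n)=\sum_{k>n}a_k$. Hence $\Gamma_R(\emptyset,n)\le\sum_{k>n}a_k$. Paths that reveal no step give the reverse inequality. ∎

## Appendix B. Proofs of the Converses in Section 4

### B.1 Prescribing the Posterior Odds

Let $\mathcal V_T$ be the set of views with $m\le T$.

**Proposition B.1.** Let $T\ge1$, let $q>T+1$ be prime, and put $N=\lfloor q/(T+1)\rfloor$. There are nonzero finite vector spaces $E_1,\dots,E_H$ over $\mathbb F_q$ with the following property.

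Let $W:\mathcal V_T\to[0,\infty)$ be nonincreasing under inclusion. Let $X_i\in[N]$ and $Z_{i,h}\in E_h$ be independent and uniform. There is a measure $\nu$ of total mass $W(\emptyset)$ on functions $f:[N]\to\prod_hE_h$ such that

$$
\Lambda(V):=\Big(\prod_{(i,h)\in V}|E_h|\Big)\,\nu\big\{f:\ f_h(X_i)=Z_{i,h}\text{ for all }(i,h)\in V\big\}
$$

satisfies, for every $V\in\mathcal V_T$,

$$
\Pr\big(\Lambda(V)\ne W(V)\big)\le\delta_q:=T^2/N+1/q .
$$

*Proof.* Each $E_h$ has one *block* for every nonempty view in $\mathcal V_T$. A block is a copy of $\mathbb F_q^T$ if $h<H$, and of $\mathbb F_q$ if $h=H$. Choose distinct field elements $u_{x,j}$ for $x\in[N]$ and $0\le j\le T$.

**Step 1: Build a code for one view.** For a nonempty view $V$, set

$$
d=\begin{cases}m-1,&V=I_m,\\ nT+m-1,&V=V(J,n,m)\text{ is proper}.\end{cases}
$$

To *code* block $V$ of $f$, draw a uniform polynomial $g$ of degree less than $d$, with $g=0$ if $d=0$. In this block, the answer at input $x$ is $g(u_{x,0})$. If $V$ is an answer view, the steps are uniform. If $V$ is proper, they are uniform subject to

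$$
\sum_{j\in J}f_j(x)=\big(g(u_{x,1}),\dots,g(u_{x,T})\big).
$$

Given $g$, these choices are independent across $x$.

Fix distinct inputs $X_1,\dots,X_T$. We claim the following about a coded block $V$.

- **(P1)** If $V'\in\mathcal V_T$ and $V\not\subseteq V'$, the block's entries in the cells of $V'$ are jointly uniform.
- **(P2)** Its entries in the cells of $V$ lie in a proper linear subspace that depends only on the inputs.

Write $V'=V(J',n',m')$. Any proper subset of the summands above is uniform and independent of $g$. After an invertible linear change of variables, the entries in $V'$ therefore consist of $\ell$ values of $g$ at distinct points, together with independent uniform variables. Here $\ell=m'+n'T$ if $V$ is proper and $J\subseteq J'$, and $\ell=m'$ otherwise.

Any $d$ values of $g$ at distinct points are independent and uniform. So (P1) follows once $\ell\le d$. The condition $V\not\subseteq V'$ leaves four cases.

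- If $V=I_m$, then $\ell=m'\le m-1=d$.
- If $V$ is proper and $J\not\subseteq J'$, then $\ell=m'\le T\le d$.
- If $V$ is proper, $J\subseteq J'$ and $n'<n$, then $\ell\le T+(n-1)T\le d$.
- If $V$ is proper, $J\subseteq J'$ and $n'\ge n$, then $m'<m$. Since $n'\le m'\le m-1\le n$, we get $n'=n$ and $\ell\le nT+m-1=d$.

For (P2), taking the answers and the sums over $J$ maps the space of entries in $V$ linearly onto $\mathbb F_q^{d+1}$. The values of $g$ lie in a subspace of dimension $d$, whose preimage is proper.

**Step 2: Mix the codes.** For $0\le t<W(\emptyset)$, let $\mu_t$ draw the blocks of $f$ independently. Block $V$ is coded if $W(V)\le t$, and is a uniformly random function otherwise. Define

$$
\nu=\int_0^{W(\emptyset)}\mu_t\,dt .
$$

**Step 3: Evaluate $\Lambda$.** The claim is immediate for $V=\emptyset$, so fix $V\ne\emptyset$. With probability at least $1-\delta_q$, the inputs are distinct and the observed entries of block $V$ avoid the subspace in (P2). Work on this event.

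If $t\ge W(V)$, block $V$ is coded. Then $\mu_t$ gives the observations probability zero.

If $t<W(V)$, every coded block $V_0$ has $W(V_0)<W(V)$. Monotonicity implies $V_0\not\subseteq V$. By (P1) and independence of the blocks, $\mu_t$ gives the observations probability $\prod_{(i,h)\in V}|E_h|^{-1}$.

Integrating over $t$ gives $\Lambda(V)=W(V)$. ∎

### B.2 From Odds to Regular Instances

**Lemma B.2.** Let $0<p\le\bar p<1$. Let $W$ be a nonnegative nonincreasing function on all views, with $W(\emptyset)=(1-\bar p)/p$. Put $\Phi=\log(r+W)$ on answer views and $\Phi=\log(1+W)$ on proper views. There are regular instances with masses $p,\bar p$ whose tables converge entrywise to

$$
\Phi(V(J,n,n))-\Phi(V(J,n,n+1)). \tag{7}
$$

If $W(I_m)\to0$, the convergence holds in $\ell^1$.

*Proof.* **Step 1: Define the tasks.** Apply Proposition B.1 to the restriction of $W$ to $\mathcal V_T$. Inputs are uniform on $[N]$, and there are three kinds of tasks.

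- The target has mass $p$ and emits independent uniform $Z_h\in E_h$.
- If $r>1$, one task of mass $\bar p-p$ has uniform answers and emits a new symbol $\perp$ at every intermediate step.
- Each $f$ in the support of $\nu$ is a deterministic task of mass $p\,\nu(f)$.

The masses sum to one. The deterministic tasks are exactly those outside $\Theta_{\rm eq}$, and their squared Hellinger distance from the target is at least $1-q^{-1/2}$. The two definitions of $\Lambda$ agree. Moreover, $G=r$ on answer views and $G=1$ on proper views.

We have $\mathbb E\Lambda(V)=W(\emptyset)$. Using $\log(1+u)\le\sqrt u$ and Cauchy–Schwarz,

$$
\mathbb E\big|\log(G(V)+\Lambda(V))-\Phi(V)\big|
\le\mathbb E\Big[\mathbf 1_{\Lambda(V)\ne W(V)}\big(\sqrt{\Lambda(V)}+\sqrt{W(V)}\big)\Big]
\le2\sqrt{\delta_qW(\emptyset)} .
$$

By (5), the entries with $n<T$ converge to (7) as $q\to\infty$.

**Step 2: Obtain full support.** Embed all symbols in one finite alphabet $\mathcal L$. Replace each $P_\theta$ by $(1-\eta)P_\theta+\eta\,\mathrm{Unif}(\mathcal L^{H+1})$. This preserves common inputs and equivalence classes.

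Hellinger distances are continuous in $\eta$. So are $A$ and $B$, because they are finite sums of terms $u\log(1+v/u)$, and this function extends continuously to $[0,\infty)^2$. For each $T$, choose $q$ large and then $\eta>0$ small. Letting $T\to\infty$ gives regular instances that converge entrywise.

**Step 3: Control the tails.** If $W(I_m)\to0$, the limiting ICL entries sum to $\log(1/\bar p)$. By (6), so do the ICL entries of each instance. Hence each ICL tail sum converges to its limiting value. By Appendix A.2, the tail for every other $J$ is at most $\varphi_r$ of the ICL tail. Since $\varphi_r(t)\to0$ as $t\to0$, entrywise convergence implies $\ell^1$ convergence. ∎

### B.3 The Converse in Theorem 4.1

Let $\alpha_m=\sum_{k\ge m}a_k$ and $\gamma_m=\sum_{k\ge m}c_k$. Define

$$
W(I_m)=r(e^{\alpha_m}-1),\qquad W(V(J,n,m))=e^{\gamma_m}-1\quad\text{for proper views}.
$$

Both expressions are nonincreasing in $m$, and (1) says that the second is at most the first. Inclusion of views never decreases $m$, and no proper view lies inside an answer view. So $W$ is nonincreasing.

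Also, $W(\emptyset)=(1-\bar p)/p$ and $W(I_m)\to0$. The limit (7) equals $a_n$ for ICL and $c_n$ for CoT, where the case $n=0$ uses $c_0=a_0$. Lemma B.2 completes the proof. ∎

### B.4 The Converses in Theorem 4.2

**Part (ii).** Let $R$ satisfy (3), and put $\alpha_m=\sum_{k\ge m}R(\emptyset,k)$. Define

$$
\widehat B=\Gamma_R,\qquad \widehat A=\Gamma_R+R .
$$

Prefixing one move to a path gives, for $J'=J\cup\{j\}$,

$$
\widehat B(J,n)\ge\widehat A(J,n+1),\qquad 
\widehat B(J,n)\ge\widehat B(J',n)+\big(R(J',n)-R(J,n)\big)_+ .
$$

The second inequality shows that both $\widehat A$ and $\widehat B$ are nonincreasing in $J$, and hence finite. The first gives

$$
\widehat A(J,n)\ge\widehat B(J,n)\ge\widehat A(J,n+1). \tag{8}
$$

By (3), $\widehat A(\emptyset,n)=\alpha_n$ and $\widehat B(\emptyset,n)=\alpha_{n+1}$.

Set $\Phi(I_m)=\alpha_m$. On proper views, set $\Phi(V(J,n,n))=\widehat A(J,n)$ and $\Phi(V(J,n,n+1))=\widehat B(J,n)$. We check that $\Phi$ is nonincreasing.

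- An inclusion of proper views means $J\subseteq J'$, $n\le n'$ and $m\le m'$. Apply (8) repeatedly, and then enlarge $J$.
- If $I_m\subseteq V'$ and $V'$ contains $m'$ answers, then $\Phi(I_m)\ge\alpha_{m'}\ge\Phi(V')$.

Apply Lemma B.2 with $r=1$ and $W=e^\Phi-1$. The limit (7) is $R$.

**Part (i).** Let a table $R$ on $n\le T$ satisfy (2). Extend it by

$$
R(\emptyset,T+1)=\log(1/p)-\sum_{k\le T}R(\emptyset,k)\ge0,
$$

with all other new entries equal to zero. We verify (3) for a path starting at $(\emptyset,n)$.

If the path reveals a step at some length at most $T$, it collects no charge beyond length $T$. Prefix the ICL path from $(\emptyset,0)$ and apply (2). This bounds its charge by

$$
\log(1/p)-\sum_{k\le n}R(\emptyset,k)=\sum_{k>n}R(\emptyset,k).
$$

Any other path is charged only ICL entries, so it obeys the same bound. The ICL path attains the bound. Thus (3) holds and part (ii) applies. ∎

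### B.5 Proof of Theorem 4.3

Construct $\Phi$ from $R^\circ$ as in Appendix B.4, so that $0\le\Phi\le\Phi(\emptyset)=1$. Put $s=\log(1/p)$. Apply Proposition B.1 with $W=e^{s\Phi}-1$.

**Step 1: Move the randomness into the input.** The input is now $(X,\xi_1,\dots,\xi_H)$, uniform on $[N]\times\prod_hE_h$. The target has mass $p$ and outputs $1$ in every coordinate. Task $f$ has mass $p\,\nu(f)$ and outputs the bit $\mathbf 1\{f_h(X)=\xi_h\}$ in coordinate $h$. Each such task sometimes answers $0$, so the target is identified.

**Step 2: Compute the potentials.** After observing $V$, the posterior odds against the target are

$$
\Lambda'(V)=\Lambda(V)/D_V\le e^s-1,\qquad D_V=\prod_{(i,h)\in V}|E_h|,
$$

where $\Lambda$ is evaluated at $Z=\xi$. Thus $s^{-1}\log(1+\Lambda'(V))$ always lies in $[0,1]$. When $\Lambda(V)=W(V)$, it is within $s^{-1}\log D_V$ of $\Phi(V)$. Neither $D_V$ nor $\delta_q$ depends on $s$. Hence, as $s\to\infty$,

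$$
\big|R(J,n)/s-R^\circ(J,n)\big|\le2\delta_q+o(1)\qquad(n<T).
$$

**Step 3: Control the tails.** The ICL entries of $R/s$ sum to one. By Appendix A.2, for every $J$,

$$
\sum_{n\ge T}R(J,n)/s\le\Phi(I_T)+2T\delta_q+o(1).
$$

By (8), the corresponding tail of $R^\circ$ is at most $\Phi(I_T)$, which tends to zero. Choose $T$ large, then $q$ large, and then any sufficiently large $s$. ∎

## Appendix C. Proof of Theorem 5.1

**Step 1: Prove (4).** We use the change of measure behind the Donsker–Varadhan formula. Let $\sigma$ be the prior proportional to $\pi e^{\Delta_S}$, and let $Q$ be the law of the examples when $\theta\sim\sigma$.

Write $C_n$ and $D_n$ for the CoT and ICL prompts. Since $D_n$ is a function of $C_n$, nonnegativity of KL gives

$$
\mathbb E_\sigma\big[R_\theta([H-1],n)-R_\theta(\emptyset,n)\big]
=\mathbb E_Q\log\frac{P(Y_{n+1}\mid D_n)}{P(Y_{n+1}\mid C_n)}
\le\mathbb E_Q\log\frac{Q(Y_{n+1}\mid C_n)}{P(Y_{n+1}\mid C_n)} .
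$$

Order each example as input, answer, steps. For $n\in S$, the right sides are distinct terms in the chain rule for $\mathrm{KL}(Q,P)$ on sufficiently many examples. The other terms are nonnegative. By data processing,

$$
\mathbb E_\sigma\Delta_S\le\mathrm{KL}(\sigma,\pi)=\mathbb E_\sigma\Delta_S-\log\mathbb E_\pi e^{\Delta_S},
$$

which proves (4).

**Step 2: Define the model for the converse.** Let $n=\max S\ge1$, let $q$ be a large prime, and let $N=\lfloor q/2\rfloor$. Choose distinct points $u_x,v_x\in\mathbb F_q$ for $x\in[N]$. Choose disjoint nonempty sets $K_i\subseteq\mathbb F_q$ of sizes $\lfloor qw_ie^{d_i}\rfloor$.

A task is a polynomial $g$ of degree at most $2n$. Its input is uniform on $[N]$, its answer is $g(u_X)$, its first step is $g(v_X)$, and its other steps are constant.

Under the prior, the coefficient $\kappa$ of degree $2n$ takes each value in $K_i$ with probability $w_i/|K_i|$. The other $2n$ coefficients are independent and uniform. Group $i$ consists of the tasks with $\kappa\in K_i$.

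**Step 3: Compute the errors.** Suppose first that the first $n+1$ inputs are distinct. Given $\kappa$, any $2n$ values of $g$ at distinct points are independent and uniform. The prediction is therefore uniform, with error $\log q$, for ICL at lengths at most $n$ and for CoT at lengths below $n$.

At length $n$, CoT sees exactly $2n$ values. They leave the law of $\kappa$ unchanged. Given these values, interpolation makes the next answer a bijective affine function of $\kappa$. The error on every task of group $i$ is thus $\log(|K_i|/w_i)$. The total excess error is

$$
\log\frac{|K_i|}{qw_i}\longrightarrow d_i\qquad(q\to\infty).
$$

Inputs repeat with probability at most $(n+1)^2/N$. On every prompt from task $g$, the correct answer has predictive probability at least $\pi(g)$, so the error is $O(\log q)$. Repeated inputs therefore contribute $O(q^{-1}\log q)$, uniformly over tasks. Taking $q$ large completes the proof. ∎
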